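# EXACT CONVERGENCE CONDITIONS FOR CLASSICAL ORTHOGONAL SERIES ALGORITHMS IDENTIFYING HAMMERSTEIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the number of terms may grow in the trigonometric, Legendre, Laguerre, Hermite and Daubechies wavelet estimates of the non-linearity in a Hammerstein system. The input is i.i.d., the noise is stationary and ergodic, and the inner signal and the noise have a moment of order $p>1$. At regular points, which include the usual points of smoothness with positive input density, we give a necessary and sufficient condition for convergence in probability. Almost sure convergence is governed by a series linking the number of terms to the tail of the total disturbance. This criterion is sufficient for every such noise (for wavelets, if the resolution does not decrease). It is necessary under a covariance condition met by white and ARMA noise.

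**Key Words.** Hammerstein system, non-parametric identification, orthogonal series, strong consistency, necessary and sufficient conditions.

## 1. INTRODUCTION

This work concerns the recovery of the static characteristic of a Hammerstein system from its input and output, with no parametric model available. Orthogonal series algorithms for this task have been examined by Greblicki [6], Pawlak [15], Pawlak and Hasiewicz [16], and Hasiewicz *et al.* [11]; see also the monograph of Greblicki and Pawlak [8]. Greblicki and Śliwiński [9] covered five series with one theorem, which gives a sufficient condition for convergence in probability when variances are finite.

For independent observations, consistency of such estimates was studied by Greblicki and Pawlak [7]. The role of $\log\log n$ in almost sure convergence of density estimates is known from Deheuvels [2] and Hall [10]. The closest result for regression that we know is that of Dony and Einmahl [3]. For kernel estimates and independent observations, they give sufficient bandwidth conditions involving a power of $\log n$ under a moment of order above two, and $\log\log n$ under an exponential moment.

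Here the algorithm of [9] is left unchanged, and we look for conditions that are also necessary. Let $\kappa(n)$ be the height of the kernel of the series used with $n$ observations. Under the assumptions of Section 2, and at the points of types D and W defined in Section 3, we prove the following.

- The algorithm converges in probability if and only if $\kappa(n)/n\to0$. Sufficient conditions of this kind are familiar for white noise of finite variance, see [8]. What we add is necessity and the weaker assumptions.
- It converges almost surely if and only if, in addition, the series (12) converges. This is the main result. Necessity uses the covariance condition (4), and for wavelets sufficiency uses a nondecreasing resolution. Otherwise the number of terms may tend to infinity in an arbitrary way.
- In particular, with the finite variances of [9], the condition $\kappa(n)=O(n/\log n)$ gives almost sure convergence for every ergodic noise, and this order is the best possible.

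Several devices in the proofs are classical: dyadic blocks as in Prokhorov's criterion for the strong law [17], separation of large summands as in Fuk and Nagaev [5], truncation adapted to chaining as in Ossiander [14], and Cramér's idea of obtaining lower bounds by a change of measure.

## 2. THE IDENTIFIED SYSTEM

The inputs $U_i$ are i.i.d. with density $f$ on an interval $\Delta$. The output is

$$Y_{i+1}=\sum_{l\ge0}\gamma_l\,m(U_{i-l})+Z_{i+1}.\tag{1}$$

The unknown impulse response $\gamma_l$ decays geometrically, as it does for any stable state-space model. The noise $\{Z_i\}$ is stationary, ergodic, of zero mean and independent of $\{U_i\}$. Some ergodicity is indispensable, as the example $Z_i\equiv Z_0$ shows. We assume that

$$\mathrm E|m(U)|^p+\mathrm E|Z|^p<\infty\quad\text{for some }p>1.\tag{2}$$

Except in Corollary 1 we take $p\le2$, which loses no generality.

The function to be recovered is $\mu(u)=\gamma_0m(u)+\mathrm Em(U)\sum_{l\ge1}\gamma_l$. We have

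$$Y_{i+1}=\mu(U_i)+\xi_i,\qquad \xi_i=\sum_{l\ge1}\gamma_l\,[m(U_{i-l})-\mathrm Em(U)]+Z_{i+1}.\tag{3}$$

We call $\xi_i$ the total disturbance, write $\xi=\xi_0$, and exclude the degenerate case $\xi=0$ a.s.

The process $(U_i,\xi_i)$ is stationary and ergodic. Let $\mathcal F_i$ be generated by the whole noise sequence and by $U_l$, $l\le i$. Write $\mathrm E_i$, $\mathrm P_i$ for conditioning on $\mathcal F_i$. Then $\xi_i$ is $\mathcal F_{i-1}$-measurable, while $U_i$ is independent of $\mathcal F_{i-1}$.

Only where explicitly stated, we assume that for some $C,a>0$

$$|\operatorname{cov}[h(\xi_0),h(\xi_r)]|\le Cr^{-a},\quad r\ge1,\tag{4}$$

for all $h$ bounded by 1 and with Lipschitz constant at most 1. This holds for white noise, ARMA noise and many long-memory noises; see Lemma 6.

## 3. BASIC ALGORITHM

Fix $u\in\Delta$. Let $\varphi_k$ be bounded functions orthonormal on $\Delta$, and put

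$$K_q(v)=\sum_{k=0}^q\varphi_k(u)\varphi_k(v).$$

For the trigonometric and wavelet series, the $k$th term collects all functions of one frequency or one resolution level. For integers $q(n)\to\infty$, the algorithm is

$$\hat\mu(u)=\frac{\hat g}{\hat f},\qquad \hat g=\frac1n\sum_{i=1}^nY_{i+1}K_{q(n)}(U_i),\qquad \hat f=\frac1n\sum_{i=1}^nK_{q(n)}(U_i).\tag{5}$$

If $\hat f=0$, the algorithm fails and we set $\hat\mu(u)=\infty$. Let $g=\mu f$ and $s_q(u;f)=\int K_qf$. As in [9], we assume throughout that

$$f(u)>0,\qquad s_q(u;f)\to f(u),\qquad s_q(u;g)\to g(u)\quad\text{as }q\to\infty.\tag{6}$$

The letters $c,C$ denote positive constants which may change from line to line.

**Regular points.** We call $u$ *regular* if $f$ and $m$ are continuous at $u$, and there are a closed interval $J\subset\Delta$ centred at $u$ and numbers $0<\kappa_0<\kappa_1<\cdots\to\infty$ such that

$$|K_q(v)|\le C\min(\kappa_q,|v-u|^{-1}),\quad |K_q(v)-K_r(v)|\le C|\kappa_q-\kappa_r|\quad\text{for }v\in J,\tag{7}$$

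$$|K_q(v)|\le H(v)\quad\text{for }v\notin J,\qquad\text{where }\mathrm E\{(1+|m(U)|)H(U)\}<\infty.\tag{8}$$

To distinguish two kinds of kernel, consider the inequality

$$\operatorname{Leb}\{v\in J:K_q(v)\ge cz\}\ge c/z.\tag{9}$$

A regular point is of *type D* (Dirichlet) if, for some $z_0$, (9) holds whenever $z_0\le z\le\kappa_q$, and

$$\sup_{q}\sup_{r>0}\Big|\int_{J\cap[u-r,u+r]}K_qf\Big|<\infty.\tag{10}$$

It is of *type W* (wavelet) if $\kappa_q=2^q$, $K_q(v)=0$ for $|v-u|>C2^{-q}$, and (9) holds with $z=\kappa_q$ for large $q$.

Appendix A verifies these properties for all five series of [9]. They survive shrinking of $J$, since by (7) the set in (9) lies within $C/z$ of $u$. We may thus suppose that $c\le f\le C$ and $|m|\le C$ on $J$.

**The conditions.** Write $\kappa(n)=\kappa_{q(n)}$. The first condition is

$$\kappa(n)/n\to0.\tag{11}$$

The second one involves the smallest effective sample size in a dyadic block,

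$$\lambda_j=\min_{2^j\le n<2^{j+1}}n/\kappa(n),$$

and the tail of the total disturbance. Put

$$h_t(y)=|y|\,1\{|y|>t\}\ \text{ for type D},\qquad h_t(y)=t\,1\{|y|>t\}\ \text{ for type W},$$

$$T(t)=\frac{\mathrm Eh_t(\xi)}{e\,\mathrm E|\xi|},\qquad \Psi(x)=\sup_{0<t\le x}T(t)^{x/t}.$$

The condition reads

$$\sum_{j}\Psi(\varepsilon\lambda_j)<\infty\quad\text{for every }\varepsilon>0.\tag{12}$$

Informally, $T(t)^{x/t}$ measures the chance that the estimate is spoiled by $x/t$ disturbances, each of effective size $t$.

For both types, $T(t)\le\min(1/e,Ct^{1-p})$ and $T(t)/t$ is nonincreasing. Also $T(t_0)>0$ for some $t_0$. Hence, for some $s_0>0$,

$$\Psi(x)\ge T(x),\qquad \Psi(x)\ge e^{-s_0x}\ \ (x\ge t_0),\qquad \Psi(y)\le\frac yx\Psi(x)\ \ (y\ge x).\tag{13}$$

For the last inequality, note that $T(t)^{y/t}$ is at most $T(t)^{x/t}$ if $t\le x$, and at most $T(t)\le(t/x)T(x)$ if $x<t\le y$.

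## 4. CONVERGENCE OF THE BASIC ALGORITHM

The martingale results used below are stated in Appendix B. For a bounded function $d$, define the martingales

$$M_n(d)=\sum_{i=1}^n\big[Y_{i+1}d(U_i)-\mathrm E_{i-1}Y_{i+1}d(U_i)\big],\qquad M_n^0(d)=\sum_{i=1}^n[d(U_i)-\mathrm Ed(U)].$$

With $q=q(n)$ and $\bar\xi_n=n^{-1}\sum_{i=1}^n\xi_i$, equation (3) gives

$$\hat g=s_q(u;g)+\bar\xi_n\,s_q(u;f)+\frac{M_n(K_q)}n,\qquad \hat f=s_q(u;f)+\frac{M_n^0(K_q)}n.\tag{14}$$

Here $\bar\xi_n\to0$ a.s. Every upper bound obtained below for $M_n$ holds for $M_n^0$ by the same argument, with $\mu\equiv1$ and $\xi_i\equiv0$.

We begin with two routine estimates valid for any orthonormal series. First, the von Bahr–Esseen inequality gives

$$\mathrm E|M_n(d)|^p\le Cn\,\mathrm E\{(1+|m(U)|^p)|d(U)|^p\}.\tag{15}$$

Second, let $p=2$, let $(1+m^2)f$ be bounded, and let $Q_j=\max\{q(n):2^j\le n<2^{j+1}\}$. We apply the Rademacher–Menshov argument. For a dyadic interval $B\subset[0,Q_j]$ of indices, let $d_B$ be the corresponding part of the sum $K_{Q_j}$. By Doob's inequality, $\mathrm E\max_{n\le2^{j+1}}M_n(d_B)^2\le C2^j\int d_B^2$. Over the intervals of one length, these integrals add up to at most $K_{Q_j}(u)$. Each $K_q$, $q\le Q_j$, is a sum of at most one $d_B$ of each length, so

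$$\mathrm E\max_{n\le 2^{j+1},\,q\le Q_j}M_n(K_q)^2\le C2^jK_{Q_j}(u)\log^2(Q_j+2).$$

Together with (14), these estimates prove

**Theorem 1** *If $\mathrm E\{(1+|m(U)|^p)|K_{q(n)}(U)|^p\}=o(n^{p-1})$, then $\hat\mu(u)\to\mu(u)$ in probability. If $p=2$, $(1+m^2)f$ is bounded and $\sum_j2^{-j}K_{Q_j}(u)\log^2(Q_j+2)<\infty$, then $\hat\mu(u)\to\mu(u)$ almost surely.*

The growth conditions in [9] serve to ensure $\sup_v K_{q(n)}^2(v)=o(n)$, which is a special case of the first hypothesis with $p=2$.

We now turn to exact conditions. From here on $u$ is regular, and $K_q^\circ=K_q1_J$.

**Lemma 1** *Almost surely,*

$$\hat g=g(u)+n^{-1}M_n(K^\circ_{q(n)})+o(1),\qquad \hat f=f(u)+n^{-1}M_n^0(K^\circ_{q(n)})+o(1).$$

**Proof.** By (8), $V_i=|Y_{i+1}|H(U_i)$ is integrable. Split $M_n(K_{q(n)}-K^\circ_{q(n)})$ into two martingale sums by inserting $1\{V_i\le A\}$ and $1\{V_i>A\}$ before centring. The first has increments bounded by $2A$. By Freedman's inequality and the Borel–Cantelli lemma, it is $o(n)$ a.s. The second, divided by $n$, has modulus at most

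$$\frac1n\sum_{i=1}^n\big[V_i1\{V_i>A\}+\mathrm E_{i-1}V_i1\{V_i>A\}\big]\to2\mathrm EV_01\{V_0>A\}\quad\text{a.s.}$$

Let $A\to\infty$ and apply (6) and (14). ■

**Lemma 2** *At a point of type D or W, $\hat\mu(u)\to\mu(u)$ in probability if and only if (11) holds.*

**Proof.** By (7) and (15), $\mathrm E|M_n(K_q^\circ)|^p\le Cn\kappa_q^{p-1}$. Sufficiency thus follows from Lemma 1.

Suppose that $n\le\Lambda\kappa(n)$ along a subsequence, to which we restrict ourselves, and write $K=K_{q(n)}$. For type W, the probability that no input falls in the support of $K$ is at least $(1-C/\kappa(n))^n\ge c$. On this event the algorithm fails.

Consider type D. We first check that $\hat f=O_P(1)$. Inputs outside $J$ contribute $O_P(1)$ by (8). With probability at least $1-C\eta$, no input lies within $\eta/n$ of $u$. The contribution of the rest of $J$ has bounded mean by (10), and variance at most $C/\eta$ by (7). This proves the claim.

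Convergence of $\hat\mu(u)$ would therefore imply

$$S_n:=\sum_{i=1}^n(Y_{i+1}-\mu(u))K(U_i)=o_P(n).$$

Let $E$ be the set in (9) for $z=n/\Lambda$, so that $\mathrm P(U\in E)\ge c/n$. Independently of the data and of each other, draw $s$ uniformly from $\{1,\dots,n\}$ and $V$ from the law of $U$ given $U\in E$. Replace $U_s$ by $V$, recompute the outputs from (1), and call the new sum $S_n'$.

The law of the new input and noise has density $[n\mathrm P(U\in E)]^{-1}\sum_{i=1}^n1_E(U_i)$ with respect to the old law. These densities are bounded in $L^2$, so $S_n'=o_P(n)$ by the Cauchy–Schwarz inequality. On the other hand,

$$\begin{aligned}S_n'-S_n={}&[\xi_s+\mu(V)-\mu(u)]K(V)-[Y_{s+1}-\mu(u)]K(U_s)\\&+[m(V)-m(U_s)]\sum_{l=1}^{n-s}\gamma_lK(U_{s+l}).\end{aligned}$$

The last two terms are $O_P(1)$, because $\mathrm E|K(U)|^{1/2}\le C$ by (7) and (8), and $\sum|\gamma_l|^{1/2}<\infty$. Since $K(V)\ge cn$ and $\mu(V)\to\mu(u)$, we get $\xi_s\to0$ in probability. But $\xi_s$ has the law of $\xi$, a contradiction. ■

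**Lemma 3** *Let (11) hold. Then $\hat\mu(u)\to\mu(u)$ almost surely in each of the following cases:*

*(i) $u$ is any regular point, and (12) holds with $h_t$ of type D;*

*(ii) $u$ is of type W, $q(n)$ is nondecreasing, and (12) holds with $h_t$ of type W.*

**Proof.** *Step 1: grouping.* We divide the sample sizes into groups. In case (i), the groups are the blocks $[2^j,2^{j+1})$. In case (ii), each block is divided further according to the value of $q(n)$. For a group $G$ in block $j$ put

$$N=2^{j+1},\qquad\kappa=\max_{n\in G}\kappa(n),\qquad\lambda=\lambda_G=N/\kappa\ge\lambda_j.$$

We claim that

$$\sum_G\Psi(\varepsilon\lambda_G)<\infty\quad\text{for every }\varepsilon>0.\tag{16}$$

In case (i), $\lambda_G\le2\lambda_j$, and (13) applies.

In case (ii), let $d_j=j-q(2^{j+1}-1)$. Then $2^{d_j}\le\lambda_j\le2^{d_j+1}$, $d_j\to\infty$ and $d_j\le d_{j-1}+1$. The groups in block $j$ have $\lambda_G=2^{d+1}$ with distinct $d\in[d_j,d_{j-1}+1]$. So a given $d$ can occur in block $j$ only if $d_j=d$, or $d_{j-1}=d-1$, or $d_j<d\le d_{j-1}$. After each index of the third kind, the sequence $(d_j)$ takes the value $d$, and does so before any further such index. Thus, apart from the first block, $d$ occurs in at most $2\#\{j:d_j=d\}+\#\{j:d_j=d-1\}$ groups. Now (16) follows from (12) and (13).

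For a given group let $F(v)=\min(\kappa,|v-u|^{-1})1_J(v)$. In case (ii), multiply it by $1\{|v-u|\le C/\kappa\}$. Then $|K_q^\circ|\le CF$ for each $q$ used in the group. Moreover, $F\le\kappa$ and $\mathrm P(F(U)>z)\le C/z$, and in case (ii) also $\mathrm P(F(U)>0)\le C/\kappa$. In both cases, therefore,

$$\mathrm P_{i-1}\big(|\xi_i|F(U_i)>t\kappa\big)\le\frac{Ch_t(\xi_i)}{t\kappa}.\tag{17}$$

Fix $\varepsilon\in(0,1)$. We shall choose a large $b$ and then a large $A\ge\sup_J|\mu|$. The constants $c,C$ do not depend on $\varepsilon,b,A$. We work on the event $\Omega_b\cap\Gamma_N$ of Lemma 5 (Appendix B), and ignore finitely many groups, so that $\lambda$ is large.

*Step 2: large summands.* Call observation $i$ *large* if $\xi_i^2F(U_i)>A^2\kappa$. Put

$$B_i=\kappa^{-1}|\xi_i|F(U_i)1\{i\text{ large}\}.$$

Since $\mathrm EF(U)1\{F(U)>z\}\le C(1+\log(\kappa/z))$ for $z<\kappa$,

$$\mathrm E_{i-1}B_i\le\frac C\kappa|\xi_i|\Big(1+\log\frac{\xi_i^2}{A^2}\Big)1\{|\xi_i|>A\}\le\frac{C}{\kappa}A^{1-p}|\xi_i|^p.$$

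Hence $\sum_{i=1}^N\mathrm E_{i-1}B_i\le CA^{1-p}\lambda$ on $\Gamma_N$.

Let $x=\varepsilon\lambda/16$ and define $s$ by $e^{-8sx}=\Psi(x)$. By (13), $0<s\le s_0$. Let $t^-$ be the largest integer power of 2 not exceeding $t$. For $t\le x$, the definition of $\Psi$ gives $T(t^-)\le e^{-8st^-}\le e^{-4st}$, and so

$$e^{st}T(t^-)^{1/2}\le T(t^-)^{1/4}.$$

Put $B_i'=\min(B_i,x)$. We split the following integral at $b$, and use (17) and the definition of $\Omega_b$ above $b$:

$$\begin{aligned}W&:=\sum_{i=1}^N\mathrm E_{i-1}(e^{sB_i'}-1)=\int_0^xse^{st}\sum_{i=1}^N\mathrm P_{i-1}(B_i>t)\,dt\\&\le s\lambda\Big[Ce^{s_0b}A^{1-p}+C\int_b^\infty T(t^-)^{1/4}\frac{dt}t\Big].\end{aligned}$$

The last integral converges because $T(t)\le Ct^{1-p}$. For any sufficiently large $b$ we can thus choose $A$ so that the bracket is at most $\varepsilon/2$ and $\sum\mathrm E_{i-1}B_i\le\varepsilon\lambda$.

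Successive conditioning gives $\mathrm E\exp(s\sum B_i'-W)\le1$. Consequently

$$\mathrm P\Big(\Omega_b\cap\Gamma_N\cap\Big\{\sum_{i=1}^N B_i'>\varepsilon\lambda\Big\}\Big)\le e^{-s\varepsilon\lambda/2}=\Psi(x).$$

Also, by (17), $\mathrm P(\max_{i\le N}B_i>x)\le C\lambda T(x)/x\le C\Psi(x)/\varepsilon$.

Outside these two events, the terms $\xi_i1\{i\text{ large}\}$ contribute to $M_n(K_q^\circ)$ at most

$$C\kappa\sum_{i=1}^N(B_i+\mathrm E_{i-1}B_i)\le C\varepsilon N,$$

simultaneously for all $n$ and $q$ of the group.

*Step 3: the remaining summands.* What remains of $Y_{i+1}$ is $\eta_i=\mu(U_i)+\xi_i1\{i\text{ not large}\}$. Whenever $F(U_i)>0$,

$$|\eta_i|\le2A(\kappa/F(U_i))^{1/2}\quad\text{and}\quad|\eta_i|\le C+|\xi_i|.$$

For $\ell=0,1,\dots$, cut $(0,\kappa]$ into $2^\ell$ equal intervals. For each interval containing some $\kappa_q$ used in the group, select one such $q$. Following the nested intervals which contain $\kappa_q$, we write $K_q^\circ$ as a finite telescoping sum with one link from each level. The link of level 0 is the selected kernel itself. Level $\ell$ has at most $2^\ell$ links $d$, and by (7) each satisfies $|d|\le CF_\ell$, where $F_\ell=\min(2^{-\ell}\kappa,F)$.

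Since $\mathrm EF_\ell^{3/2}(U)\le C(2^{-\ell}\kappa)^{1/2}$, we obtain

$$|\eta_id(U_i)|\le CA\kappa^{1/2}F_\ell^{1/2}(U_i)\le CA\kappa2^{-\ell/2},$$

$$\mathrm E_{i-1}\eta_i^2d^2(U_i)\le CA\kappa^{1/2}(1+|\xi_i|)\,\mathrm EF_\ell^{3/2}(U)\le CA(1+|\xi_i|)\kappa2^{-\ell/2}.$$

On $\Gamma_N$, the conditional variances thus add up to at most $CAN\kappa2^{-\ell/2}$. Apply Freedman's inequality to each link with threshold $\varepsilon N2^{-\ell/8}$. The contribution of the $\eta_i$ to $M_n(K_q^\circ)$ is then at most $C\varepsilon N$ for all $n,q$ of the group, except on a part of $\Gamma_N$ of probability at most

$$\sum_{\ell\ge0}2^{\ell+1}\exp(-c\varepsilon^2\lambda2^{\ell/4}/A)\le C\exp(-c\varepsilon^2\lambda/A).$$

By (13) and (16), all exceptional probabilities in Steps 2 and 3 are summable over the groups. Almost surely, $\Gamma_N$ holds for large $N$. Hence $\limsup|M_n(K^\circ_{q(n)})|/n\le C\varepsilon$ a.s. on $\Omega_b$. Let $b\to\infty$, then $\varepsilon\to0$, and apply Lemma 1. ■

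**Lemma 4** *Let $u$ be of type D or W, and let (11) hold. Then $\limsup|\hat\mu(u)-\mu(u)|>0$ almost surely in each of the following cases:*

*(i) condition (4) holds and (12) fails;*

*(ii) $\sum_je^{-\varepsilon'\lambda_j}=\infty$ for some $\varepsilon'>0$.*

**Proof.** *Step 1: choice of levels.* We first find $\varepsilon>0$ and levels $t=t_j\in[c,\varepsilon\lambda_j]$, for large $j$, such that

$$w_j:=T(t)^{\varepsilon\lambda_j/t}\quad\text{satisfies}\quad\sum w_j=\infty.$$

In case (i), take $\varepsilon$ violating (12) and choose $t$ with $w_j\ge\Psi(\varepsilon\lambda_j)/2$. These levels are bounded away from zero, since $e^{-s_0\varepsilon\lambda_j}/2\le w_j\le e^{-\varepsilon\lambda_j/t}$. In case (ii), take $t=t_0$ and choose $\varepsilon$ so that $w_j=e^{-\varepsilon'\lambda_j}$. From now on, constants may depend on $\varepsilon$ but not on $j$.

Discard all $j$ with $w_j<j^{-2}$, and keep only indices of one parity, so that still $\sum w_j=\infty$. Below, $j$ is a large retained index. Let $n=n_j$ attain the minimum defining $\lambda_j$, and put

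$$\kappa=\kappa(n),\qquad K=K^\circ_{q(n)},\qquad r=\varepsilon\lambda_j/t\ge1,\qquad\rho=1/T(t)\ge e.$$

Then $w_j=\rho^{-r}$ and $r\kappa t=\varepsilon n$. From $w_j\ge j^{-2}$ we get $\rho\le j^2$, $r\le2\log j$ and $t\le Cj^{2/(p-1)}$. Hence $\kappa\ge2^jj^{-C}$.

Next we choose a sign $\sigma$ and $b\in[t/2,j^C]$ such that

$$h(y)=\min\{(\sigma y-t/2)_+,\,b\}\quad\text{satisfies}\quad\mathrm Eh(\xi)\ge cT(t).$$

For type W, and in case (ii), take $b=t/2$ and the sign maximizing $\mathrm P(\sigma\xi>t)$. For type D in case (i), take $b=j^{3/(p-1)}$. Then $T(b)\le Cj^{-3}\le T(t)/2$, and $h(y)\ge|y|/2$ for $t<\sigma y\le b$, so one of the two signs works.

Let $I_j=(2^{j-1},2^j]$ and

$$G_j=\Gamma_{2^{j+1}}\cap\Big\{\sum_{i\in I_j}h(\xi_i)\ge2^{j-2}\mathrm Eh(\xi)\Big\}.$$

Almost surely, $G_j$ occurs for all large $j$. In case (ii), $h$ is fixed and this is the ergodic theorem. In case (i), the average of $h(\xi_i)$ over $I_j$ has mean at least $cj^{-2}$ and, by (4), variance at most $j^C2^{-cj}$. Chebyshev's inequality and the Borel–Cantelli lemma then apply.

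*Step 2: harmful inputs.* For $i\in I_j$ with $h(\xi_i)>0$, let

$$z_i=\kappa t/\max(t,2h(\xi_i)).$$

Then $2^jj^{-C}\le z_i\le\kappa$ and $|\xi_i|z_i\ge\kappa t/2$. For type W, $z_i=\kappa$. The set in (9) with $z=z_i$ lies within $C/z_i$ of $u$. Its probability under $f$ is at most $C/z_i$ and at least $c/z_i\ge ch(\xi_i)/(\kappa t)$. On $G_j$, these probabilities add up to at least $c\lambda_jT(t)/t=c_1r/\rho$.

Put $\delta=\min(c_1,1/64)$. Take these sets in the order of $i$ until their total probability reaches $\delta r/\rho$, cutting the last one by a half-line. For all other $i$ take the empty set. This defines $\mathcal F_{i-1}$-measurable sets $E_i$, with probabilities $p_i$, such that

$$\sum p_i\le\delta r/\rho,\quad\text{with equality on }G_j.\tag{18}$$

Let

$$X_i=(Y_{i+1}-\mu(u))K(U_i)-\mathrm E_{i-1}(Y_{i+1}-\mu(u))K(U_i),\qquad X_i^0=K(U_i)-\mathrm EK(U).$$

By (6) and (8), the centring term in $X_i$ has modulus at most $C(1+|\xi_i|)$. If $U_i\in E_i$, then $\sigma\xi_i>t/2\ge c$, the difference $\mu(U_i)-\mu(u)$ is uniformly $o(1)$, and $K(U_i)\ge cz_i\to\infty$. Therefore

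$$\sigma X_i\ge c|\xi_i|z_i\ge c\kappa t\quad\text{whenever }U_i\in E_i.\tag{19}$$

*Step 3: change of measure.* Define a law $\mathrm Q$ as follows. Keep the noise and the inputs up to time $2^{j-1}$. At each later time $i$, toss a coin $\iota_i\in\{0,1\}$ with success probability $\pi_i=(\rho-1)p_i$, which is below 1 for large $j$. Draw $U_i$ from $f$ if $\iota_i=0$, and from $f$ conditioned on $E_i$ if $\iota_i=1$. The quantities $\xi_i,E_i,X_i,X_i^0$ remain the same functions of the inputs and the noise as before.

Let $N=\sum1_{E_i}(U_i)$. On $\mathcal F_{2^{j+1}}$,

$$\frac{d\mathrm Q}{d\mathrm P}=\prod_i\big[1-\pi_i+(\rho-1)1_{E_i}(U_i)\big]\le\rho^N.\tag{20}$$

In the rest of this step, expectations are taken under $\mathrm Q$ conditionally on $\mathcal F_{2^{j-1}}$. Given the past, $U_i\in E_i$ has probability at most $\rho p_i$. So (18) gives $\mathrm EN\le\delta r$ and $\mathrm EN(N-1)\le2\delta r\,\mathrm EN\le2\delta^2r^2$. If $N>r$, then $N-1\ge\lfloor r\rfloor\ge r/2$. Hence $\mathrm EN1\{N>r\}\le4\delta^2r$.

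Put $\nu=(1-1/\rho)\delta r\in[\delta r/2,\delta r]$ and

$$N'=\sum\iota_i+\nu-\sum\pi_i.$$

Then $\mathrm EN'=\nu$ and $0\le N'\le N+\nu$, and $N'=\sum\iota_i$ on $G_j$. The event $\{N>r\}$ contributes at most $8\delta^2r\le\nu/4$ to $\mathrm EN'$, and the event $\{N'<\nu/2\}$ contributes at most $\nu/2$. On the remaining event $R_j=\{N\le r,\ N'\ge\nu/2\}$ we have $N'\le2r$. Thus

$$\mathrm Q(R_j\mid\mathcal F_{2^{j-1}})\ge\nu/(8r)\ge\delta/16.\tag{21}$$

*Step 4: size of the error.* On $R_j\cap G_j$, (19) and (7) give, for some constant $c_2>0$,

$$\sigma\sum_{i=1}^n\iota_iX_i\ge c\,r\kappa t=2c_2n,\qquad\Big|\sum_{i=1}^n\iota_iX_i^0\Big|\le Cr\kappa\le Cn.$$

Under $\mathrm Q$, with the coins added to the filtration, $(1-\iota_i)X_i$ and $(1-\iota_i)X_i^0$ are martingale differences. Their conditional $p$th absolute moments are at most $C(1+|\xi_i|^p)\kappa^{p-1}$. Multiply them by the predictable indicator of $\{\sum_{l=1}^i|\xi_l|^p\le2^{j+2}\mathrm E|\xi|^p\}$, which equals 1 on $G_j$. By the von Bahr–Esseen inequality, the two resulting sums over $1\le i\le n$ have $p$th absolute moments at most

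$$Cn\kappa^{p-1}=Cn^p\lambda_j^{1-p}=o(n^p).$$

Let $\beta_j$ be the $\mathrm Q$-probability, given $\mathcal F_{2^{j-1}}$, that one of these sums exceeds $c_2n$ in modulus. As $\mathrm Q=\mathrm P$ on $\mathcal F_{2^{j-1}}$, we have $\mathrm E\beta_j\to0$ under $\mathrm P$.

For a suitable $C$ define

$$A_j=\Big\{\sigma\sum_{i=1}^nX_i\ge c_2n,\ \Big|\sum_{i=1}^nX_i^0\Big|\le Cn\Big\}.$$

By (20) and (21),

$$\mathrm P(A_j\cup G_j^c\mid\mathcal F_{2^{j-1}})\ge\rho^{-r}\,\mathrm Q\big((A_j\cup G_j^c)\cap\{N\le r\}\mid\mathcal F_{2^{j-1}}\big)\ge w_j(\delta/16-\beta_j).$$

The ratio $\sum_{j\le k}w_j\beta_j/\sum_{j\le k}w_j$ tends to zero in mean, and so almost surely along a subsequence. The conditional probabilities on the left therefore have an infinite sum almost surely.

The event $A_j\cup G_j^c$ belongs to $\mathcal F_{2^{j+1}}$, and retained indices differ by at least 2. By Lévy's conditional Borel–Cantelli lemma, these events occur infinitely often a.s. By Step 1, so do the $A_j$. Finally, Lemma 1 gives

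$$\hat g-\mu(u)\hat f=\frac1n\sum_{i=1}^n X_i+o(1),\qquad\hat f=f(u)+\frac1n\sum_{i=1}^n X_i^0+o(1).$$

Hence $|\hat\mu(u)-\mu(u)|\ge c$ infinitely often. ■

Lemmas 2, 3 and 4 together yield the main result.

**Theorem 2** *Let the system satisfy (1) and (2), with i.i.d. input, independent stationary ergodic noise of zero mean, and $\xi\not\equiv0$. Let $u$ be a point of type D or W at which (6) holds, and let $q(n)\to\infty$.*

*(a) $\hat\mu(u)\to\mu(u)$ in probability if and only if (11) holds.*

*(b) If (11) and (12) hold, and for type W the sequence $q(n)$ is nondecreasing, then $\hat\mu(u)\to\mu(u)$ almost surely.*

*(c) Under (4), conditions (11) and (12) are necessary for almost sure convergence. If (11) holds and (12) fails, convergence to $\mu(u)$ has probability zero.*

## 5. PARTICULAR ALGORITHMS

In the first two corollaries, $u$ is of type D or W and $q(n)\to\infty$. Neither (4) nor monotonicity of $q(n)$ is needed.

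**Corollary 1** *Let $1<p<\infty$ and $\mathrm E|m(U)|^p<\infty$. The algorithm converges almost surely for every noise as in Section 2 with $\mathrm E|Z|^p<\infty$ if and only if*

$$\#\{j:\lambda_j\le x\}=O(x^{p-1})\quad\text{as }x\to\infty.\tag{22}$$

*This holds if $\kappa(n)(\log n)^{1/(p-1)}/n$ is bounded, and fails if that ratio tends to infinity.*

**Proof.** Assume (22) and take $h_t$ of type D, so that $T$ and $\Psi$ are nonincreasing. Splitting the range of $t$ at $x/2$, $x/4$ and $\sqrt x$, we get for large $x$

$$\Psi(x)\le T(x/2)+T(x/4)^2+T(\sqrt x)^4+e^{-\sqrt x}\le T(x/2)+Cx^{2-2p}.$$

The $k$th smallest of the $\lambda_j$ is at least $ck^{1/(p-1)}$. Moreover, $\sum_kT(c'k^{1/(p-1)})\le C\,\mathrm E|\xi|^p<\infty$ for each $c'>0$. So Lemma 3(i) applies.

Conversely, let (22) fail. By Lemma 2 we may assume (11). There are integers $0\le d_1<d_2<\cdots$ such that at least $2^{k+(p-1)d_k}$ of the $\lambda_j$ lie in $[2^{d_k},2^{d_k+1})$. Take symmetric white noise with $\mathrm P(|Z|=2^{d_k+1})=2^{-k-pd_k}$ for $k\ge1$, and $Z=0$ otherwise.

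By symmetry, $\mathrm P(|\xi|>t)\ge\mathrm P(|Z|>t)/2$. For both types, therefore, $\Psi(\lambda_j)\ge c\lambda_j\mathrm P(|Z|>\lambda_j)$. Each $k$ contributes at least $c$ to $\sum\Psi(\lambda_j)$, and Lemmas 4(i) and 6 apply. ■

**Corollary 2** *Let $\mathrm Ee^{a|\xi|}<\infty$ for some $a>0$. The algorithm converges almost surely if and only if $\sum_je^{-\varepsilon\lambda_j}<\infty$ for every $\varepsilon>0$. This holds if $\kappa(n)\log\log n/n\to0$, and fails if that ratio stays bounded away from zero.*

**Proof.** Here $T(t)\le\min(1/e,Ce^{-at/2})\le e^{-ct}$ for $h_t$ of type D, so $\Psi(x)\le e^{-cx}$. Apply Lemmas 2, 3(i) and 4(ii). ■

Appendix A now gives the conditions for the individual series.

**Corollary 3** *Let $u$ be interior to $\Delta$, with $f(u)>0$, and let $q=q(n)\to\infty$. For wavelets, let $f$ and $m$ be continuous at $u$. For the other series, let $f$ and $m$ be differentiable at $u$, and let $f$ and $mf$ be square integrable. Then Theorem 2 and Corollaries 1 and 2 apply, and in particular give the following.*

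| Series | Type | Order of $\kappa_q$ | Sufficient in [9] (in probability) | In probability, if and only if | Almost surely when $p=2$, if |
|---|---|---|---|---|---|
| Trigonometric | D | $q$ | $q=o(n^{1/2})$ | $q=o(n)$ | $q=O(n/\log n)$ |
| Legendre | D | $q$ | $q=o(n^{1/2})$ | $q=o(n)$ | $q=O(n/\log n)$ |
| Laguerre | D | $\sqrt q$ | $q=o(n^{1/6})$ | $q=o(n^2)$ | $q=O(n^2/\log^2n)$ |
| Hermite | D | $\sqrt q$ | $q=o(n^{3/5})$ | $q=o(n^2)$ | $q=O(n^2/\log^2n)$ |
| Daubechies | W | $2^q$ | $2^q=o(n^{1/2})$ | $2^q=o(n)$ | $2^q=O(n/\log n)$ |

**Remark 1** The dynamics can change the almost sure threshold. Take the Hermite series, Gaussian input, Gaussian white noise, $m(v)=v^3$, and $\kappa(n)\asymp n/(\log\log n)^s$ with $s>0$. If $\gamma_l=0$ for all $l\ge1$, Corollary 2 gives almost sure convergence exactly for $s>1$.

If some $\gamma_l\ne0$ with $l\ge1$, then $-\log T(t)\asymp t^{2/3}$ for $t\ge1$. Indeed, a single term of (3) gives the lower bound for the tail, while subadditivity of $|y|^{2/3}$ and Jensen's inequality give $\mathrm E\exp(c|\xi|^{2/3})<\infty$. Thus $-\log\Psi(x)\asymp x^{2/3}$, and almost sure convergence holds exactly for $s>3/2$.

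## CONCLUSIONS

At points of types D and W, convergence in probability depends only on the height of the kernel. Almost sure convergence depends also on the tail of the total disturbance, through (12). For white, ARMA and other noises satisfying (4), this characterizes the admissible sequences $q(n)$, taken nondecreasing in the case of wavelets. For a general ergodic noise the criterion remains sufficient, and it is also necessary when the total disturbance has an exponential moment. We do not claim its necessity for every heavy-tailed ergodic noise.

## APPENDIX

### A ORTHOGONAL FUNCTIONS

We work under the assumptions of Corollary 3. For the first four series, (6) follows from Dini's test and the equiconvergence theorems [18, Theorems 9.1.2, 9.1.5, 9.1.6]. They imply that the expansion of a function in $L^1\cap L^2$ converges to it at each interior point of differentiability.

We shall check below that, uniformly on a small interval $J$ around $u$,

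$$\begin{gathered}|K_q(v)-K_{q-1}(v)|\le C(\kappa_q-\kappa_{q-1}),\\ \pi(v-u)K_q(v)=\sin(\kappa_q\theta(v))+O(|v-u|+\kappa_q^{-1}),\end{gathered}\tag{23}$$

where $\theta$ is smooth, $\theta(u)=0$ and $\theta'>0$. These relations give (7), and also

$$K_q(v)=\frac{\sin(\kappa_q\theta(v))}{\pi(v-u)}+O(1)\quad\text{for }v\in J,\ |v-u|\ge1/\kappa_q.\tag{24}$$

To obtain (9), consider $[u+1/z,u+L/z]$ with a large constant $L$ and $z_0\le z\le\kappa_q$. On this interval the phase $\kappa_q\theta$ runs through at least one period, so the sine is at least $1/2$ on a fixed fraction of it. On that part, $K_q\ge z/(2\pi L)-C\ge cz$ if $z_0$ is large.

In (10), replacing $f$ by $f(u)$ costs $O(1)$, by (7) and differentiability. The range $|v-u|\le1/\kappa_q$ contributes $O(1)$. The rest is $O(1)$ by (24) and one integration by parts.

Each function $H$ found below is bounded by a constant plus a square integrable function, which gives (8). Thus $u$ is of type D.

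**Trigonometric series.** Here

$$K_q(v)=\frac{\sin((q+\frac12)(v-u))}{2\pi\sin((v-u)/2)}.$$

Take $\kappa_q=q+\frac12$, $\theta(v)=v-u$ and $H$ constant.

**Legendre series.** The Christoffel–Darboux formula reads

$$(v-u)K_q(v)=a_q[\varphi_{q+1}(v)\varphi_q(u)-\varphi_q(v)\varphi_{q+1}(u)],\tag{25}$$

with $a_q=\frac12+O(1/q)$. Locally uniformly for $\alpha\in(0,\pi)$, by [18, Theorem 8.21.2],

$$\varphi_k(\cos\alpha)=\Big(\frac2{\pi\sin\alpha}\Big)^{1/2}\cos\Big((k+\tfrac12)\alpha-\frac\pi4\Big)+O(1/k).$$

Substitution yields (23) with $\kappa_q=q+1$ and $\theta(v)=\arccos u-\arccos v$. The bound $|\varphi_k(v)|\le C(1-v^2)^{-1/4}$ of [18, Theorem 7.3.3] and (25) give $H(v)=C(1-v^2)^{-1/4}$.

**Laguerre series.** Let $\varphi_k(v)=e^{-v/2}L_k(v)$ and $\chi_k(v)=ve^{-v/2}L_k^{(1)}(v)$. Since $(k+1)(L_k-L_{k+1})=vL_k^{(1)}$, the Christoffel–Darboux formula becomes

$$(v-u)K_q(v)=\varphi_q(u)\chi_q(v)-\varphi_q(v)\chi_q(u).$$

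Locally uniformly on $(0,\infty)$, by [18, Theorem 8.22.1],

$$\begin{aligned}\varphi_k(v)&=\pi^{-1/2}(kv)^{-1/4}\big[\cos(2\sqrt{kv}-\pi/4)+O(k^{-1/2})\big],\\ \chi_k(v)&=\pi^{-1/2}(kv)^{1/4}\big[\sin(2\sqrt{kv}-\pi/4)+O(k^{-1/2})\big].\end{aligned}$$

This yields (23) with $\kappa_q=\sqrt{q+1}$ and $\theta(v)=2(\sqrt v-\sqrt u)$.

The normalized Laguerre functions $\varphi_k(v)$ and $\chi_k(v)/\sqrt{(k+1)v}$ are bounded by $C$ everywhere and by $C(kv)^{-1/4}$ for $0<v\le k$; see [1, 13]. Hence

$$k^{1/4}|\varphi_k(v)|+k^{-1/4}|\chi_k(v)|\le C(v^{-1/4}+v^{3/4}),$$

and we can take $H(v)=C(1+v^{-1/4})$.

**Hermite series.** For the Hermite functions, (25) holds with $a_q=\sqrt{(q+1)/2}$. Locally uniformly, by [18, Section 8.22],

$$\varphi_k(v)=\pi^{-1/2}(2/k)^{1/4}\big[\cos(\sqrt{2k+1}\,v-k\pi/2)+O(k^{-1/2})\big].$$

This yields (23) with $\kappa_q=\sqrt{2q+2}$ and $\theta(v)=v-u$. The $\varphi_k$ are bounded by $C$ everywhere and by $Ck^{-1/4}$ for $v^2\le k$; see [1, 13]. So $k^{1/4}|\varphi_k(v)|\le C(1+|v|^{1/2})$, and $H$ can be taken constant.

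**Daubechies wavelet series.** With the bounded, compactly supported father wavelet $\phi$,

$$K_q(v)=2^q\sum_l\phi(2^qu-l)\phi(2^qv-l).$$

Thus $|K_q|\le C2^q$, $K_q(v)=0$ for $|v-u|>C2^{-q}$, and $\int K_q=1$. These facts give (6) at points of continuity, and also (7) and (8) with $\kappa_q=2^q$ and $H$ constant. Finally,

$$1=\int K_q\le2cC+C2^q\operatorname{Leb}\{K_q\ge c2^q\}.$$

Taking $c=1/(4C)$ gives (9) for $z=2^q$ and large $q$. So $u$ is of type W.

### B HAMMERSTEIN SYSTEM

We use three published results. In the first two, $D_i$ are martingale differences.

- *Von Bahr–Esseen inequality* [19]. For $1\le p\le2$, $\mathrm E|\sum D_i|^p\le2\sum\mathrm E|D_i|^p$.
- *Freedman's inequality* [4]. Let $|D_i|\le B$. The probability that, for some $n$, both $|\sum_{i\le n}D_i|\ge y$ and $\sum_{i\le n}\mathrm E_{i-1}D_i^2\le w$ is at most $2\exp\{-y^2/(2w+2By)\}$.
- *Lévy's lemma* [12, Chapter 2]. Events $A_k$ adapted to a filtration $(\mathcal G_k)$ occur infinitely often almost surely on $\{\sum\mathrm P(A_k\mid\mathcal G_{k-1})=\infty\}$.

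Recall that $t^-$ is the largest integer power of 2 not exceeding $t$.

**Lemma 5** *Let*

$$\Gamma_N=\Big\{\sum_{i=1}^N|\xi_i|^p\le2N\,\mathrm E|\xi|^p\Big\},\qquad\Omega_b=\Big\{\sup_N\frac1N\sum_{i=1}^Nh_t(\xi_i)\le2T(t^-)^{1/2}\text{ for all }t\ge b\Big\}.$$

*Almost surely, $\Gamma_N$ occurs for all large $N$. Moreover, $\mathrm P(\Omega_b)\to1$ as $b\to\infty$.*

**Proof.** The first claim is the ergodic theorem. By the maximal ergodic inequality,

$$\mathrm P\Big(\sup_N\frac1N\sum_{i=1}^Nh_{2^k}(\xi_i)>T(2^k)^{1/2}\Big)\le CT(2^k)^{1/2}\le C2^{-k(p-1)/2}.$$

The left side is zero if $T(2^k)=0$. These bounds are summable over $k\ge0$, and $h_t\le2h_{t^-}$. ■

**Lemma 6** *Let $Z_i=\sum_{l\ge0}c_le_{i-l}$, where the $e_i$ are i.i.d., centred, independent of the input, and $\mathrm E|e_0|^p<\infty$. If $\sum_{l\ge r}|c_l|^p=O(r^{-a'})$ for some $a'>0$, then (4) holds.*

**Proof.** Let $\xi_r'$ be the part of $\xi_r$ involving only $U_i$ with $i\ge0$ and $e_i$ with $i\ge2$. It is independent of $\xi_0$. By the von Bahr–Esseen inequality and the geometric decay of $\gamma_l$, we have $\mathrm E|\xi_r-\xi_r'|\le Cr^{-a'/p}$. Hence

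$$|\operatorname{cov}[h(\xi_0),h(\xi_r)]|=|\operatorname{cov}[h(\xi_0),h(\xi_r)-h(\xi_r')]|\le2\,\mathrm E|\xi_r-\xi_r'|\le Cr^{-a'/p}.\qquad■$$
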